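# The Worst-Case Error of the Variational Gaussian Approximation for Poisson Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Poisson data with the log link and a Gaussian prior, the variational Gaussian approximation gives a lower bound on the log evidence. We ask which forward operator makes this bound loosest, and show that it is the direct observation of independent unknowns. If the operator has rank $r$ and each log intensity has prior variance at most $s$, then the largest possible gap is exactly $r\,g(s)$, where $g(s)$ is the largest gap for a single count. We identify all extremal operators, and prove that $g(s)\le s/81$, with the best constant, and that $g(s)=\frac14\ln s+O(1)$ for large $s$. We also obtain a closed-form upper bound on the evidence, which extends the remainder estimate in Stirling's formula to arbitrary operators and priors. The main tool is an inequality of Brascamp–Lieb type whose exponents need not satisfy the usual frame condition. The reduction to scalar problems holds for other log-concave likelihoods as well.

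## 1 Introduction

This paper deals with the error made when the posterior distribution of a Poisson log-linear model is replaced by a Gaussian. The model describes counts whose log intensities depend linearly on an unknown vector, as in transmission tomography and Poisson regression. Under a Gaussian prior, neither the posterior nor the evidence $Z$ has a closed form.

Arridge, Ito, Jin and Zhang [1] studied the variational Gaussian approximation (VGA) for this model. It maximizes the evidence lower bound (ELBO) over all Gaussians. They proved that the maximizer is unique, gave algorithms for it, and used the optimal ELBO to select the strength of the prior. The gap $\Delta$ between $\ln Z$ and the optimal ELBO equals the Kullback–Leibler error of the VGA, and its size was left open in [1]. One might expect the gap to be largest when the forward operator couples the unknowns strongly, or when there are many more counts than unknowns. We therefore ask: for a given rank and prior variance, which forward operator is the worst, and how large is its gap?

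Our results are the following. First, we prove a sharp inequality that bounds a Gaussian integral of a product of log-concave factors by one-dimensional integrals. Second, we use it to answer the question exactly. If the operator has rank $r$ and the log intensities have prior variances at most $s$, then

$$\Delta\le r\,g(s)\le \frac{rs}{81}$$

for all data and all prior means, where $g(s)$ is the worst gap of the scalar problem. The first bound is attained, and only by operators that observe $r$ a priori independent quantities, possibly with repetitions. The constant $1/81$ is optimal. Third, we show that

$$\Delta\le \frac1{12}\sum_i\lambda_iv_i^2,$$

where $\lambda_i$ is the $i$th fitted count and $v_i$ is the variance of its log intensity under the VGA. Both are already computed by the algorithm of [1], and $1/12$ is optimal. Last, we treat approximately low-rank operators and other likelihoods.

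We now relate these results to earlier work. Asymptotic theory for the VGA is given in [11, 18]. The closest nonasymptotic result is due to Katsevich and Rigollet [14]. For $m$ unknowns and $n$ observations, they bound the total variation error by a multiple of $m/\sqrt n$, under smallness conditions on the third and fourth derivatives of the log posterior. Bounds for the Laplace approximation, including computable ones and ones involving an effective dimension, appear in [13, 15]. These results concern posteriors that are already nearly Gaussian, and they do not determine best constants. Ours require no smallness condition. Stirling's formula was used in [12] to control Gaussian approximations under conjugate priors, and upper bounds on the evidence were derived from Hölder's inequality in [3].

Our integral inequality belongs to the family originating in [4, 2, 6]. Milman, Nakamura and Tsuji [19] showed that, for Gaussian-weighted inequalities of this family and suitably centered log-concave functions, the best constant can be found by optimizing over Gaussian functions. We identify the constant for exponents determined by the VGA, by a direct argument that also yields the extremal operators. Driving several Föllmer processes by projections of one Brownian motion is an idea of Lehec [17]. Martingale representations of the entropy of the kind used here appear in [8, 7].

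Section 2 fixes the setting, and Section 3 proves the integral inequality. Section 4 contains the results on the gap, and Section 5 gives two extensions. The appendix proves the scalar estimate $g(s)\le s/81$.

## 2 Notation and problem setting

We write $(\cdot,\cdot)$ and $|\cdot|$ for the Euclidean inner product and norm, and for their Frobenius counterparts on matrices. The symbol $\circ$ denotes the Hadamard product, symmetric matrices are ordered by positive semidefiniteness, and $f^*$ is the Legendre transform of a function $f$.

Let $A\in\mathbb R^{n\times m}$ have rows $a_i^t$ and rank $r\ge1$. The model is

$$y_i\mid x\sim \mathrm{Pois}(e^{(a_i,x)})\ \text{ independently},\qquad x\sim\mathcal N(\mu_0,C_0),$$

with $C_0$ positive definite. Zero rows do not affect the posterior, so we assume that there are none. We put $\|x\|_0^2=x^tC_0^{-1}x$. With $p(x,y)$ the joint density, the evidence and the ELBO are

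$$Z=\int p(x,y)\,dx,\qquad F(q)=\int q(x)\ln\frac{p(x,y)}{q(x)}\,dx .$$

By [1, Theorem 3.2 and Corollary 3.1], $F$ has a unique Gaussian maximizer $q^*=\mathcal N(\bar x^*,C^*)$, characterized by

$$\bar x^*=\mu_0+C_0A^t(y-\lambda^*),\qquad (C^*)^{-1}=C_0^{-1}+A^t\mathrm{diag}(\lambda^*)A,\qquad \lambda_i^*=e^{(a_i,\bar x^*)+\frac12a_i^tC^*a_i}. \tag{2.1}$$

The gap is

$$\Delta=\ln Z-F(q^*)=D_{\rm KL}\big(q^*\,\|\,p(\cdot\mid y)\big).$$

For any $\lambda\in(0,\infty)^n$, we set $\Lambda=\mathrm{diag}(\lambda)$, $C=(C_0^{-1}+A^t\Lambda A)^{-1}$, and

$$s_i=a_i^tC_0a_i,\qquad v_i=a_i^tCa_i,\qquad \kappa_i=\frac1{v_i}-\frac1{s_i},\qquad \rho_i=\kappa_iv_i,\qquad c_i=\frac{\lambda_i}{\kappa_i}. \tag{2.2}$$

At $\lambda=\lambda^*$, the number $\kappa_i$ is the precision that all the data together add to the $i$th log intensity. The weight $c_i$ is the share of it supplied by the $i$th count. Note that $\rho_i=1-v_i/s_i$ and $c_i\rho_i=\lambda_iv_i$.

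Finally, the remainder $\beta$ in Stirling's formula is defined by $\Gamma(k)=\sqrt{2\pi}\,k^{k-1/2}e^{-k+\beta(k)}$. It satisfies the classical bounds $0<\beta(k)<1/(12k)$ for $k>0$. With $\phi(z)=e^z-1-z\ge0$, the definition reads

$$\int_{\mathbb R}e^{-k\phi(z)}dz=\sqrt{2\pi/k}\;e^{\beta(k)}. \tag{2.3}$$

## 3 Reduction to scalar integrals

In this section $\lambda\in(0,\infty)^n$ is arbitrary, and the Poisson likelihood plays no role. We first study the weights $c_i$, then derive a dual formula for log-concave integrals, and finally combine the two.

### 3.1 Properties of the weights

Let $R^0$ and $R$ be the correlation matrices of $AC_0A^t$ and $ACA^t$, respectively. By the Woodbury formula,

$$N=\Lambda^{1/2}AC_0A^t\Lambda^{1/2}\quad\text{and}\quad K=\Lambda^{1/2}ACA^t\Lambda^{1/2}$$

are related by $K=N(I+N)^{-1}$. Their diagonal entries are $N_{ii}=\lambda_is_i$ and $K_{ii}=\lambda_iv_i$.

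**Lemma 3.1.** *We have $\kappa_i>0$, $0<c_i\le1$ and $\sum_ic_i\le r$.*

*Proof.* Let $\Pi$ be the orthogonal projector onto the range of $N$. Then $0<\Pi_{ii}\le 1$ and $\operatorname{tr}\Pi=r$. Apply Jensen's inequality to the concave function $t/(1+t)$ over the positive eigenvalues of $N$, weighted by the squared $i$th components of the unit eigenvectors. These weights sum to $\Pi_{ii}$, so $K_{ii}/\Pi_{ii}\le N_{ii}/(\Pi_{ii}+N_{ii})$. Therefore

$$\frac{\kappa_i}{\lambda_i}=\frac1{K_{ii}}-\frac1{N_{ii}}\ge\frac1{\Pi_{ii}},$$

which gives all three claims. ∎

The next two inequalities take the place of the frame condition in the Brascamp–Lieb inequality.

**Lemma 3.2.** *For every $z\in\mathbb R^n$,*

$$\sum_{i,j}c_ic_jR^0_{ij}R_{ij}z_iz_j\le\sum_ic_iz_i^2, \tag{3.1}$$

$$\sum_{i,j}c_ic_jR_{ij}^2z_iz_j\le\sum_ic_iz_i^2-\frac12\sum_{i,j}K_{ij}^2\Big(\frac{z_i}{\rho_i}-\frac{z_j}{\rho_j}\Big)^2. \tag{3.2}$$

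*Proof.* Fiedler's inequality [9] states that $M\circ M^{-1}\ge I$ for every real positive definite matrix $M$. With $M=I+N$, it gives

$$N\circ K=(M-I)\circ(I-M^{-1})\le I\circ(M+M^{-1}-2I)=I\circ(N-K).$$

Multiplying on both sides by the diagonal matrix with entries $(N_{ii}K_{ii})^{-1/2}$ yields $R^0\circ R\le\mathrm{diag}(c)^{-1}$. This is (3.1).

Since $K-K^2=N(I+N)^{-2}$, the Cauchy–Schwarz inequality gives $K_{ii}^2\le N_{ii}(K-K^2)_{ii}$. Equivalently, $(K^2)_{ii}\le\rho_iK_{ii}$. With $w_i=z_i/\rho_i$, the left side of (3.2) is

$$\sum_{i,j}K_{ij}^2w_iw_j=\sum_i(K^2)_{ii}w_i^2-\frac12\sum_{i,j}K_{ij}^2(w_i-w_j)^2 .$$

As $\rho_iK_{ii}w_i^2=c_iz_i^2$, (3.2) follows. ∎

### 3.2 A dual formula for log-concave integrals

Let $B$ be a standard Brownian motion in $\mathbb R^d$ on $[0,1]$, with its completed natural filtration $(\mathcal F_\tau)$. A *control* is a progressively measurable $d\times d$ matrix process $\Theta$ with $\mathbb E\int_0^1|\Theta_\tau|^2d\tau<\infty$. For a control, define

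$$\eta(\Theta)=\int_0^1(I-\tau\Theta_\tau)\,dB_\tau,\qquad Q(\Theta)=\mathbb E\int_0^1\Big(\tau\operatorname{tr}\Theta_\tau+\frac{\tau(1-\tau)}2|\Theta_\tau|^2\Big)d\tau .$$

We also write $L(V)=\ln\big((2\pi)^{-d/2}\int e^{-V}\big)$.

**Lemma 3.3.** *Let $V\in C^1(\mathbb R^d)$ be strongly convex, with $\nabla V$ of at most exponential growth. Then every control satisfies*

$$L(V)\le\mathbb E\,V^*(\eta(\Theta))-\frac d2+Q(\Theta). \tag{3.3}$$

*Equality holds for a control $G$ with the following property: there is a random vector $X$ with density proportional to $e^{-V}$ such that*

$$X=\mathbb EX+B_1+\int_0^1(1-\tau)G_\tau\,dB_\tau,\qquad \eta(G)=\nabla V(X). \tag{3.4}$$

*Proof.* Let $\gamma$ be the standard Gaussian measure, and let $\nu=f\gamma$ with $\ln f(x)=-V(x)+|x|^2/2-L(V)$. Then $\nu$ is the probability measure with density proportional to $e^{-V}$. Put $T_\tau f(x)=\mathbb Ef(x+B_\tau)$. The field $b(\tau,x)=\nabla\ln T_{1-\tau}f(x)$ is smooth on $[0,1)\times\mathbb R^d$, so pathwise uniqueness holds for

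$$dY_\tau=b(\tau,Y_\tau)\,d\tau+dB_\tau,\qquad Y_0=0.$$

Föllmer's theorem [10], in the form [17, Theorems 2 and 4], now gives the following. The equation has a strong solution, whose law is Wiener measure weighted by $f(Y_1)$, and the drift $u_\tau=b(\tau,Y_\tau)$ satisfies

$$D_{\rm KL}(\nu\|\gamma)=\tfrac12\,\mathbb E\int_0^1|u_\tau|^2d\tau. \tag{3.5}$$

In particular, $X=Y_1$ has law $\nu$, and $Y$ and $B$ generate the same filtration.

Since $b=T_{1-\tau}(f\nabla\ln f)/T_{1-\tau}f$, we have $u_\tau=\mathbb E[X-\nabla V(X)\mid\mathcal F_\tau]$. The measure $\nu$ has sub-Gaussian tails and $\mathbb E\nabla V(X)=0$. Hence $u$ is a square integrable martingale, and $u_\tau=\mathbb EX+\int_0^\tau G\,dB$ for some control $G$. The relations $X=B_1+\int_0^1u_\tau d\tau$ and $\nabla V(X)=X-u_1$ then give (3.4).

By (3.5) and the Itô isometry,

$$\begin{aligned}L(V)&=-\mathbb EV(X)+\tfrac12\mathbb E|X|^2-\tfrac12\mathbb E\int_0^1|u_\tau|^2d\tau\\&=-\mathbb EV(X)+\frac d2+\mathbb E\int_0^1\Big((1-\tau)\operatorname{tr}G_\tau-\frac{\tau(1-\tau)}2|G_\tau|^2\Big)d\tau .\end{aligned}$$

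For any control $\Theta$, the isometry also gives

$$\mathbb E(\eta(\Theta),X)=d+\mathbb E\int_0^1\big((1-\tau)\operatorname{tr}G_\tau-\tau\operatorname{tr}\Theta_\tau-\tau(1-\tau)(\Theta_\tau,G_\tau)\big)d\tau .$$

Combining the two identities, we obtain

$$L(V)=\mathbb E\big[(\eta(\Theta),X)-V(X)\big]-\frac d2+Q(\Theta)-\frac12\mathbb E\int_0^1\tau(1-\tau)|\Theta_\tau-G_\tau|^2d\tau .$$

The expression in square brackets is at most $V^*(\eta(\Theta))$, with equality when $\eta(\Theta)=\nabla V(X)$. ∎

### 3.3 An inequality of Brascamp–Lieb type

Let $f_1,\dots,f_n\in C^1(\mathbb R)$ be convex, tend to $+\infty$ at $\pm\infty$, and have derivatives of at most exponential growth. Define

$$J(\mu)=\ln\int_{\mathbb R^m}\exp\Big(-\sum_ic_if_i((a_i,x))-\tfrac12\|x-\mu\|_0^2\Big)\frac{dx}{\sqrt{\det(2\pi C)}},$$

$$J_i(t)=\ln\int_{\mathbb R}\exp\Big(-f_i(z)-\frac{(z-t)^2}{2s_i}\Big)\frac{dz}{\sqrt{2\pi v_i}} .$$

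Each $J_i$ attains its maximum, because $J_i(t)\to-\infty$ as $|t|\to\infty$.

**Theorem 3.1.** *For every $\mu\in\mathbb R^m$,*

$$J(\mu)\le\sum_ic_i\max_{t\in\mathbb R}J_i(t). \tag{3.6}$$

*Proof.* We build a control for the integral $J$ from the optimal controls of the scalar integrals.

*Step 1: normalization.* After translating the $f_i$, we may assume $\mu=0$. Put

$$e_i=C^{1/2}a_i/\sqrt{v_i},\qquad \sigma_i=v_i/s_i=1-\rho_i,\qquad P=C^{1/2}C_0^{-1}C^{1/2}.$$

The $e_i$ are unit vectors, and

$$(e_i,e_j)=R_{ij},\qquad e_i^tP^{-1}e_j=\frac{R^0_{ij}}{\sqrt{\sigma_i\sigma_j}},\qquad P=I-\sum_ic_i\rho_ie_ie_i^t. \tag{3.7}$$

Let $h_i(z)=f_i(\sqrt{v_i}z)$, and choose $t_i$ so that $\sqrt{v_i}\,t_i$ maximizes $J_i$. Linear changes of variables give $J(0)=L(V)$ and $\max J_i=L(V_i)$, where

$$V(\xi)=\sum_ic_ih_i((e_i,\xi))+\tfrac12\xi^tP\xi,\qquad V_i(z)=h_i(z)+\tfrac{\sigma_i}2(z-t_i)^2 .$$

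The condition $J_i'(\sqrt{v_i}\,t_i)=0$ says that the density proportional to $e^{-V_i}$ has mean $t_i$.

*Step 2: the scalar controls.* Let $B$ be a Brownian motion in $\mathbb R^m$. Apply Lemma 3.3 to $V_i$ and the scalar Brownian motion $B^i=(e_i,B)$. We obtain a control $G_i$ and a random variable

$$X_i=t_i+B_1^i+U_i,\qquad U_i=\int_0^1(1-\tau)G_i\,dB^i .$$

With $\omega_i=h_i'(X_i)$, (3.4) gives

$$\eta_i:=\int_0^1(1-\tau G_i)\,dB^i=\omega_i+\sigma_i(B_1^i+U_i).$$

Since $V_i^*(\eta_i)=\eta_iX_i-V_i(X_i)$ and $\mathbb EX_i=t_i$, we have $\mathbb EV_i^*(\eta_i)=\mathbb Eh_i^*(\omega_i)+\frac{\sigma_i}2\operatorname{Var}X_i$. Put $S_i=\operatorname{Var}X_i-1=\mathbb E[2B_1^iU_i+U_i^2]$. Equality in (3.3) then reads

$$L(V_i)=\mathbb Eh_i^*(\omega_i)+\tfrac12\sigma_iS_i-\tfrac12\rho_i+Q(G_i). \tag{3.8}$$

*Step 3: the combined control.* Take $\Theta=\sum_ic_iG_ie_ie_i^t$. Then $\operatorname{tr}\Theta=\sum_ic_iG_i$ and $|\Theta|^2=\sum_{i,j}c_ic_jR_{ij}^2G_iG_j$. By (3.2),

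$$Q(\Theta)\le\sum_ic_iQ(G_i). \tag{3.9}$$

By the last identity in (3.7),

$$\eta(\Theta)=B_1+\sum_ic_i(\eta_i-B_1^i)e_i=\sum_ic_i\omega_ie_i+\zeta,\qquad \zeta=PB_1+\sum_ic_i\sigma_iU_ie_i .$$

Fenchel's inequality, applied to each term of $V$, therefore yields

$$V^*(\eta(\Theta))\le\sum_ic_ih_i^*(\omega_i)+\tfrac12\zeta^tP^{-1}\zeta. \tag{3.10}$$

We have $\mathbb EU_iU_j=R_{ij}\,\mathbb E\int_0^1(1-\tau)^2G_iG_j\,d\tau$. Using (3.7), and then (3.1) with $z_i=\sqrt{\sigma_i}\,G_i$, we find

$$\begin{aligned}\mathbb E\,\zeta^tP^{-1}\zeta&=\operatorname{tr}P+2\sum_ic_i\sigma_i\mathbb EB_1^iU_i+\sum_{i,j}c_ic_j\sqrt{\sigma_i\sigma_j}\,R_{ij}^0\,\mathbb EU_iU_j\\&\le m-\sum_ic_i\rho_i+\sum_ic_i\sigma_iS_i .\end{aligned} \tag{3.11}$$

Inserting (3.9)–(3.11) into (3.3) and comparing with (3.8) gives $L(V)\le\sum_ic_iL(V_i)$. ∎

**Remark 3.1.** Both sides of (3.6) vanish for $f_i(z)=\kappa_iz^2/2$ and $\mu=0$, so the inequality is sharp for every $A$, $C_0$ and $\lambda$. In general, equality in (3.6) forces equality in (3.9). By (3.2), it then implies

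$$G_i/\rho_i=G_j/\rho_j\quad d\tau\otimes d\mathbb P\text{-a.e., whenever }R_{ij}\ne0. \tag{3.12}$$

**Remark 3.2.** The Gaussian form of the geometric Brascamp–Lieb inequality [2, 6] requires the frame condition $\sum_ic_ie_ie_i^t\le I$. By (3.7), the smaller weights $c_i\rho_i$ satisfy it, but the $c_i$ need not. For example, take $A=I_2$, $\lambda=(1,1)$, and $C_0$ with unit diagonal and off-diagonal entry $\epsilon\in(0,1)$. Then $c_i=1-\epsilon^2/2$ and $R_{12}=\epsilon/(2-\epsilon^2)$, and the largest eigenvalue of $\sum_ic_ie_ie_i^t$ is $1+\epsilon(1-\epsilon)/2$. The maximization over $t$ is what permits the larger weights: it centers the $U_i$, and this produces the extra factor $R_{ij}$ in (3.11).

## 4 The gap for Poisson data

The scalar integrals for the Poisson model are as follows. For $\kappa,s>0$ and $v=(\kappa+1/s)^{-1}$, let

$$\Phi(\kappa,t,s)=\ln\int_{\mathbb R}\exp\Big(-\kappa\phi(z)-\frac{(z-t)^2}{2s}\Big)\frac{dz}{\sqrt{2\pi v}},$$

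$$H(\kappa,s)=\max_t\Phi(\kappa,t,s),\qquad g(s)=\sup_{\kappa>0}H(\kappa,s).$$

**Lemma 4.1.** *We have $0<H(\kappa,s)\le\kappa v\,\beta(1/v)\le\kappa v^2/12$. The supremum defining $g(s)$ is attained, and $g$ is strictly increasing.*

*Proof.* Put $\rho=\kappa v=1-v/s$. The exponential in $\Phi$ equals

$$\big(e^{-\phi(z)/v}\big)^{\rho}\big(e^{-(z-t)^2/(2v)}\big)^{1-\rho}. \tag{4.1}$$

Hölder's inequality and (2.3) give the upper bound.

Let $\xi$ be standard normal, and set

$$W=v^{-1}\big(e^{\sqrt v\xi-v/2}-1-\sqrt v\,\xi-\tfrac v2(\xi^2-1)\big),$$

so that $\mathbb EW=0$. The substitution $z=\sqrt v\,\xi-v/2$ gives

$$e^{\Phi(\kappa,-v/2,s)}=\mathbb Ee^{-\rho W}=1+\mathbb E\phi(-\rho W)>1. \tag{4.2}$$

Hence $H>0$. The upper bound tends to zero as $\kappa\to0$ or $\kappa\to\infty$. Moreover, $\Phi\to-\infty$ as $|t|\to\infty$, locally uniformly in $(\kappa,s)$. So the supremum is attained.

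For $s'>s$, keep $v$ fixed and put $\kappa'=1/v-1/s'$ and $\rho'=\kappa'v>\rho$. The function (4.1) is a weighted geometric mean of the same function with $\rho'$ in place of $\rho$ and of $e^{-(z-t)^2/(2v)}$, the first having weight $\rho/\rho'$. By Hölder's inequality, $H(\kappa,s)\le(\rho/\rho')H(\kappa',s')<g(s')$. Taking a maximizing $\kappa$ gives $g(s)<g(s')$. ∎

### 4.1 An upper bound for the evidence

For $\lambda\in(0,\infty)^n$, define $\mu=\mu_0+C_0A^t(y-\lambda)$ and

$$D(\lambda)=\sum_i(\lambda_i\ln\lambda_i-\lambda_i-\ln y_i!)+(A\mu_0,y-\lambda)+\tfrac12\|\mu-\mu_0\|_0^2+\tfrac12\ln\det(C_0^{-1}C).$$

This is the dual objective of the VGA; see [16]. We include a proof of the duality for completeness.

**Proposition 4.1.** *Let $f_i(z)=\kappa_i\phi(z-\ln\lambda_i)$. Then $\ln Z=D(\lambda)+J(\mu)$. Moreover, $F(q^*)\le D(\lambda)$, with equality at $\lambda=\lambda^*$.*

*Proof.* Writing $e^z=\lambda_i\phi(z-\ln\lambda_i)+\lambda_i(1+z-\ln\lambda_i)$ and completing the square, we obtain

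$$\ln p(x,y)=D(\lambda)-\tfrac12\ln\det(2\pi C)-\sum_i\lambda_i\phi\big((a_i,x)-\ln\lambda_i\big)-\tfrac12\|x-\mu\|_0^2 . \tag{4.3}$$

Since $c_i\kappa_i=\lambda_i$, the first claim follows. Taking the expectation of (4.3) under $q=\mathcal N(\bar x,S)$ gives

$$\begin{aligned}D(\lambda)-F(q)={}&\sum_i\lambda_i\phi\big((a_i,\bar x)+\tfrac12a_i^tSa_i-\ln\lambda_i\big)+\tfrac12\|\bar x-\mu\|_0^2\\&+\tfrac12\big(\operatorname{tr}(C^{-1}S)-\ln\det(C^{-1}S)-m\big).\end{aligned}$$

All three terms are nonnegative. By (2.1), they vanish for $\lambda=\lambda^*$ and $q=q^*$. ∎

**Theorem 4.1.** *For every $\lambda\in(0,\infty)^n$,*

$$\ln Z-D(\lambda)\le\sum_ic_iH(\kappa_i,s_i)\le\sum_i\lambda_iv_i\,\beta(1/v_i)\le\frac1{12}\sum_i\lambda_iv_i^2. \tag{4.4}$$

*At $\lambda=\lambda^*$ the left side is $\Delta$, and the constant $1/12$ in the resulting bound cannot be reduced.*

*Proof.* For the $f_i$ of Proposition 4.1, we have $\max J_i=H(\kappa_i,s_i)$. Thus (4.4) follows from Theorem 3.1 and Lemma 4.1.

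For optimality, take $m=n=1$, $A=1$ and $C_0=s$. Given $\lambda>0$, the choice $\mu_0=\ln\lambda-v/2-s(y-\lambda)$ makes $\lambda^*=\lambda$ in (2.1), and then $\Delta=\Phi(\lambda,-v/2,s)$. As $s\to\infty$, we have $\lambda v^2\to1/\lambda$, and $\Delta\to\beta(\lambda)$ by (2.3) and dominated convergence. Finally, $12\lambda\beta(\lambda)\to1$ as $\lambda\to\infty$. ∎

**Remark 4.1.** Since $\lambda$ is arbitrary in (4.4), the optimality system need not be solved exactly. Any iterate $q$ of the algorithm in [1], together with its fitted counts $\lambda$, gives the enclosure

$$F(q)\le\ln Z\le D(\lambda)+\tfrac1{12}\sum_i\lambda_iv_i^2,$$

with $v_i$ computed from $\lambda$ by (2.2). If $\hat x$ is the posterior mode and $\lambda=e^{A\hat x}$, then (4.3) shows that $D(\lambda)$ is the Laplace approximation to $\ln Z$. So (4.4) also limits how far Laplace's method can underestimate the evidence.

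**Remark 4.2.** At $\lambda=\lambda^*$, let $m_{\rm eff}=\sum_i\lambda_iv_i\le r$. By Pinsker's inequality, the total variation error of the VGA is at most $(m_{\rm eff}\max_iv_i/24)^{1/2}$. When $\max_iv_i=O(m/n)$, this gives the rate $m/\sqrt n$ of [14]. Here the constant is explicit, no further hypothesis is needed, and the bound involves only the effective dimension.

### 4.2 The worst forward operator

We can now answer the question posed in the introduction.

**Theorem 4.2.** *Let $A$ have rank $r$, let $a_i^tC_0a_i\le s$ for all $i$, and let $y\in\mathbb N^n$. Then for every prior mean $\mu_0$,*

$$\Delta\le\sum_{k=1}^rg(s_{(k)})\le r\,g(s), \tag{4.5}$$

*where $s_{(1)}\ge s_{(2)}\ge\cdots$ are the $s_i$ in decreasing order. Equality $\Delta=r\,g(s)$ holds for some $\mu_0$ if and only if the rows of $A$ take exactly $r$ distinct values $b_1^t,\dots,b_r^t$, and these satisfy*

$$b_k^tC_0b_k=s,\qquad b_k^tC_0b_l=0\quad(k\ne l).$$

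*In particular, $g(s)$ is the largest gap for one count with prior variance $s$, and $r\,g(s)$ is attained by $A=I_r$, $C_0=sI_r$.*

*Proof.* Theorem 4.1 at $\lambda=\lambda^*$ gives $\Delta\le\sum_ic_ig(s_i)$. Lemmas 3.1 and 4.1 then give (4.5).

Suppose that $A$ has the stated form, and let $g(s)=\Phi(\hat\kappa,\hat t,s)$. If $b_k$ occurs $n_k$ times, assign $\lambda_i=\hat\kappa/n_k$ to each of these rows. The $b_k$ are linearly independent, so we can choose $\mu$ with $(b_k,\mu)-\ln(\hat\kappa/n_k)=\hat t$ for all $k$. Put $\mu_0=\mu-C_0A^t(y-\lambda)$. Complete the variables $(b_k,x)$ to a system of a priori independent linear coordinates. In these coordinates the integral in $J(\mu)$ factorizes, with $r$ factors equal to $e^{g(s)}$ and the others equal to one. By Proposition 4.1,

$$\ln Z=D(\lambda)+r\,g(s)\ge F(q^*)+r\,g(s),$$

so equality holds in (4.5).

Conversely, suppose that $\Delta=r\,g(s)$, and take $\lambda=\lambda^*$. Since all $c_i$ are positive and $g$ is strictly increasing, all $s_i$ equal $s$. Equality also holds in (3.6), so (3.12) applies. We use the variables $X_i$ from the proof of Theorem 3.1. The density of each has a doubly exponential right tail and a Gaussian left tail.

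Assume that $0<|R_{ij}|<1$. For almost every $\tau$, the square integrable variable $Y=G_i(\tau)/\rho_i=G_j(\tau)/\rho_j$ is a functional of $B^i$ and also a functional of $B^j$. Represent $Y-\mathbb EY$ as a stochastic integral against each of them. The Itô isometry and the Cauchy–Schwarz inequality give $\operatorname{Var}Y\le|R_{ij}|\operatorname{Var}Y$. Thus $G_i$ is deterministic and $X_i$ is Gaussian, a contradiction.

Assume next that $R_{ij}=-1$. As $s_i=s_j$, we have $a_j=-a_i$. Hence $\rho_j=\rho_i$, $G_j=G_i$ and $B^j=-B^i$. It follows that $X_j-t_j=-(X_i-t_i)$, which contradicts the form of the tails.

Therefore every $R_{ij}$ is $0$ or $1$, and in the latter case $a_i=a_j$. Distinct rows are orthogonal with respect to $C$, so there are exactly $r$ of them. The matrix $K$ is block diagonal with respect to the classes of equal rows. The same is then true of $N=K(I-K)^{-1}$, so distinct rows are also orthogonal with respect to $C_0$. ∎

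### 4.3 Size of the worst gap

It remains to estimate $g$.

**Theorem 4.3.** *The function $g$ satisfies*

$$g(s)\le\frac s{81}\quad(s>0),\qquad \lim_{s\to0}\frac{g(s)}s=\frac1{81},\qquad g(s)=\frac14\ln s+O(1)\quad(s\ge1).$$

*Consequently,*

$$\Delta\le\frac1{81}\sum_{k=1}^rs_{(k)}\le\frac1{81}\operatorname{tr}(AC_0A^t),$$

*and the constant $1/81$ is optimal in both bounds.*

*Proof.* The inequality $g(s)\le s/81$ is proved in Appendix A. For the limit, take $\kappa=2/s$ in (4.2), so that $v=s/3$ and $\rho=2/3$. As $v\to0$, we have $W/\sqrt v\to(\xi^3-3\xi)/6$ pointwise. By Fatou's lemma,

$$\liminf_{v\to0}\frac{\mathbb E\phi(-\rho W)}v\ge\frac{\rho^2}{72}\,\mathbb E(\xi^3-3\xi)^2=\frac1{27}.$$

Hence $\liminf_{s\to0}g(s)/s\ge1/81$.

Now let $s\ge1$. Dropping one or the other term in the exponent of $\Phi$ gives

$$e^{2H(\kappa,s)}\le\min\Big\{1+\kappa s,\ \Big(1+\frac1{\kappa s}\Big)e^{2\beta(\kappa)}\Big\}.$$

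The function $e^{2\beta(\kappa)}$ is asymptotic to $1/(2\pi\kappa)$ at zero and tends to one at infinity, so it is $O(1+1/\kappa)$. Using the first bound for $\kappa\le s^{-1/2}$ and the second otherwise, we get $e^{2g(s)}=O(\sqrt s)$. For the lower bound, take $\kappa=s^{-1/2}$ and $t=0$, and integrate only over $[-\sqrt s,0]$, where $\phi(z)\le|z|$. This gives $e^{g(s)}\ge(2\pi)^{-1/2}e^{-3/2}s^{1/4}$.

The statements on $\Delta$ follow from Theorem 4.2. ∎

**Remark 4.3.** In [1, Section 5], the prior covariance is $C_0=\alpha^{-1}\bar C_0$, and $\alpha$ is selected by maximizing the optimal ELBO plus the log hyperprior. Let $\hat\alpha$ be a global maximizer, and let $\bar s=\max_ia_i^t\bar C_0a_i$. Theorem 4.2 shows that the exact marginal posterior of $\alpha$ satisfies

$$\ln p(\alpha\mid y)-\ln p(\hat\alpha\mid y)\le r\,g(\bar s/\alpha)\le\frac{r\bar s}{81\alpha}\qquad\text{for all }\alpha>0 .$$

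## 5 Extensions

### 5.1 Approximately low-rank operators

In ill-posed problems, $A$ may have full rank while being close to matrices of small rank. We measure this by

$$\delta_k=\inf_{\operatorname{rank}\tilde A\le k}\ \max_i\big|C_0^{1/2}(a_i-\tilde a_i)\big|,\qquad k=0,1,\dots,$$

where $\tilde a_i^t$ are the rows of $\tilde A$.

**Corollary 5.1.** *For all data and all prior means, $\Delta\le\frac16\sum_{k\ge0}\delta_k^2$.*

*Proof.* Take $\lambda=\lambda^*$. Given $\tilde A$ of rank at most $k$, let $\Pi$ be the orthogonal projector onto the span of the vectors $C^{1/2}\tilde a_i$. Since $C\le C_0$,

$$v_i\le|\Pi C^{1/2}a_i|^2+|C_0^{1/2}(a_i-\tilde a_i)|^2 .$$

Since $C^{1/2}A^t\Lambda AC^{1/2}\le I$, we also have $\sum_i\lambda_i|\Pi C^{1/2}a_i|^2\le k$. Hence $\sum_i\lambda_i(v_i-\delta_k^2)_+\le k$.

For $t>0$, let $k(t)$ be the number of indices $k\ge0$ with $\delta_k^2>t$. Then $\delta_{k(t)}^2\le t$, and so

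$$\tfrac12\sum_i\lambda_iv_i^2=\int_0^\infty\sum_i\lambda_i(v_i-t)_+\,dt\le\int_0^\infty k(t)\,dt=\sum_{k\ge0}\delta_k^2 .$$

Theorem 4.1 completes the proof. ∎

Thus the gap stays bounded under mesh refinement, uniformly in the data, whenever the $\delta_k$ have a square summable bound that is independent of the mesh.

### 5.2 Other log-concave likelihoods

Call $\ell\in C^2(\mathbb R)$ *admissible* if $\ell''$ is positive and grows at most exponentially. Let $g_\ell(s)$ be the supremum, over prior means, of the gap of the scalar problem with likelihood $e^{-\ell}$ and a Gaussian prior of variance $s$.

Consider the likelihood $\exp(-\sum_i\ell_i((a_i,x)))$ with admissible $\ell_i$. The posterior is strongly log-concave, and its optimal Gaussian $q^*=\mathcal N(\bar x^*,C^*)$ satisfies [20, 5]

$$C^*=(C_0^{-1}+A^t\Lambda A)^{-1},\qquad \bar x^*=\mu_0-C_0A^tb,$$

where $\lambda_i=\mathbb E_{q^*}\ell_i''((a_i,x))$ and $b_i=\mathbb E_{q^*}\ell_i'((a_i,x))$. We use (2.2) with this $\lambda$.

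**Theorem 5.1.** *The gap satisfies $\Delta\le\sum_ic_i\,g_{\ell_i/c_i}(s_i)$. Let $\mathcal L$ be a class of admissible functions that is closed under multiplication by constants greater than one. Then the supremum of $\Delta$ over all problems with $\ell_i\in\mathcal L$, rank $r$ and $s_i\le s$ is exactly*

$$r\sup\{g_\ell(s'):\ \ell\in\mathcal L,\ 0<s'\le s\}.$$

*Proof.* Put $f_i(z)=(\ell_i(z)-b_iz)/c_i$. This function tends to $+\infty$ at $\pm\infty$, because $b_i$ is interior to the range of $\ell_i'$. The posterior is proportional to the integrand of $J(\bar x^*)$. Let $E_i=\mathbb E_{q^*}f_i((a_i,x))-\rho_i/2$. Since $\operatorname{tr}(C_0^{-1}C)=m-\sum_ic_i\rho_i$, Theorem 3.1 gives

$$\Delta=J(\bar x^*)+\sum_ic_iE_i\le\sum_ic_i\big(J_i(t_i)+E_i\big),$$

where $t_i$ maximizes $J_i$.

The function $\exp(-f_i(z)-(z-t_i)^2/(2s_i))$ is an unnormalized posterior for the likelihood $e^{-\ell_i/c_i}$ and a Gaussian prior of variance $s_i$. Its ELBO at $\mathcal N(u,w^2)$ is at most

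$$\tfrac12\ln(2\pi ew^2)-\mathbb Ef_i(u+w\xi)-\frac{w^2}{2s_i},\qquad \xi\sim\mathcal N(0,1).$$

This expression is concave in $(u,w)\in\mathbb R\times(0,\infty)$. It is stationary at $((a_i,\bar x^*),\sqrt{v_i})$, since there $\mathbb Ef_i'=0$ and $\mathbb Ef_i''=\kappa_i$. Its maximum is therefore $\frac12\ln(2\pi v_i)-E_i$. The gap of this scalar problem is thus at least $J_i(t_i)+E_i$, which proves the first claim.

Lemma 3.1 now gives the upper bound in the second claim. The lower bound follows by taking $r$ independent copies of a scalar problem. For a product posterior, Hadamard's determinant inequality shows that the optimal Gaussian is a product, so the gaps add. ∎

The theorem covers, for instance, logistic regression with arbitrary positive observation weights. The Poisson model is special in that dividing $\ell_i$ by $c_i$ amounts to a translation and the addition of an affine function. This is why the single function $g$ describes its worst case.

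## 6 Conclusions

We have determined the largest gap between the log evidence and the Gaussian ELBO for Poisson data, given the rank of the forward operator and a bound on the prior variances of the log intensities. It is $r\,g(s)$, and it is attained only by decoupled problems. We also obtained an upper bound on the evidence that can be evaluated from any iterate of the variational algorithm.

Two questions remain. First, our results concern the Kullback–Leibler error, and we do not know whether decoupled problems are also extremal for the errors in the posterior mean and covariance. Second, large problems are often solved with a sparse covariance, as in [1]. The enclosure of Remark 4.1 remains valid for such approximations, but their worst case is not determined here.

## Appendix A. Proof of the bound $g(s)\le s/81$

We compare $\Phi$ with an explicit function by a maximum principle. Throughout, $\alpha=1/s$ is the prior precision, and

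$$v=\frac1{\kappa+\alpha},\qquad \rho=\kappa v,\qquad w=\rho(1-\rho),$$

so that $\rho v=w/\alpha$. Subscripts denote partial derivatives. Define

$$\Psi(\kappa,\alpha)=\frac1{81\alpha}-\frac{h(\rho)}{\alpha+1/10},\qquad h(\rho)=\begin{cases}\frac1{81}-\frac1{12}\rho^2(1-\rho),&\rho\le\frac23,\\[2pt]0,&\rho\ge\frac23.\end{cases}$$

The function $h$ is $C^1$ and takes values in $[0,1/81]$. Hence $\Psi$ is $C^1$ and $0\le\Psi\le1/(81\alpha)$. At $\rho=2/3$, we understand $\Psi_{\kappa\kappa}$ as a right derivative.

**Lemma A.1.** *We have $\Psi_\alpha+\frac12\rho^2\Psi_{\kappa\kappa}+\frac14\rho^2v^2\le0$.*

*Proof.* For $\rho\ge2/3$, the left side is $\alpha^{-2}(w^2/4-1/81)$, and $w\le2/9$.

For $\rho<2/3$, put $\theta=\alpha/(\alpha+1/10)$. Then

$$\Psi=\frac{1-\theta}{81\alpha}+\frac{\theta\kappa^2v^3}{12},\qquad \Psi_{\kappa\kappa}=\frac{\theta v^3(1-6w)}6,\qquad \Psi_\alpha=-\frac{\theta_\alpha h(\rho)}\alpha-\frac{1-\theta}{81\alpha^2}-\frac{\theta w^2}{4\alpha^2}.$$

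Since $\theta_\alpha h\ge0$ and $1-\theta=\theta/(10\alpha)$, the left side is at most

$$\frac\theta{120\alpha^3}\Big[3\Big(w^2-\frac4{81}\Big)+10\,w^2(1-\rho)(1-6w)\Big].$$

We check the two terms in the bracket in three ranges.

- If $w\le1/6$, the first is at most $-7/108$. The second is at most $10\max_{w\ge0} w^2(1-6w)=10/243<7/108$.
- If $1/6\le w\le2/9$, both are nonpositive.
- If $2/9\le w\le1/4$, the first is at most $17w^2/27$. The second is at most $-10w^2/9$, because $1-\rho\ge1/3$ and $6w-1\ge1/3$.

In each range the sum is nonpositive. ∎

**Proposition A.1.** *For all $\kappa,\alpha>0$, we have $H(\kappa,1/\alpha)\le\Psi(\kappa,\alpha)$. In particular, $g(s)\le s/81$.*

*Proof.* Replace the variable $t$ by $b=\kappa+\alpha(t+\ln\kappa)$, and substitute $z=x-\ln\kappa$ in the integral. As a function of $(\kappa,b,\alpha)$,

$$\Phi=M(b,\alpha)-\kappa\ln\kappa+\kappa-\frac{(b-\kappa)^2}{2\alpha}+\frac12\ln\frac{\kappa+\alpha}{2\pi},\qquad M=\ln\int e^{bx-e^x-\alpha x^2/2}dx .$$

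Differentiation under the integral gives $M_\alpha=-\frac12(M_{bb}+M_b^2)$.

Fix $\epsilon,\alpha_0>0$, and suppose that $\Phi-\Psi-\epsilon/\alpha$ has a positive supremum over $\kappa>0$, $b\in\mathbb R$, $\alpha\ge\alpha_0$. By Lemma 4.1, $\Phi\le\kappa/(12(\kappa+\alpha)^2)$. Hence, along a maximizing sequence, $(\kappa,\alpha)$ stays in a compact subset of $(0,\infty)\times[\alpha_0,\infty)$. On such a set, $\Phi\to-\infty$ uniformly as $|b|\to\infty$. So the supremum is attained.

At a maximum point we have $\Phi_b=0$, that is, $M_b=(b-\kappa)/\alpha$. Consequently,

$$\Phi_\alpha=\tfrac12(v-M_{bb}).$$

At the same point, the first derivative of $\Phi-\Psi$ in the fixed direction $(d\kappa,db)=(\rho,1)$ vanishes, and the right second derivative is nonpositive. Since $\rho^2/\kappa+(1-\rho)^2/\alpha=v$, this reads

$$M_{bb}-v-\tfrac12\rho^2v^2-\rho^2\Psi_{\kappa\kappa}\le0 .$$

Together with Lemma A.1, the last two displays give

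$$\Phi_\alpha\ge-\tfrac14\rho^2v^2-\tfrac12\rho^2\Psi_{\kappa\kappa}\ge\Psi_\alpha .$$

On the other hand, maximality over $\alpha\ge\alpha_0$ requires $\Phi_\alpha-\Psi_\alpha+\epsilon/\alpha^2\le0$. This is a contradiction. Since $\epsilon$ and $\alpha_0$ were arbitrary, $\Phi\le\Psi$. ∎
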